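# Compressed sampling inequalities with nearly optimal oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that weighted least squares in the space $\mathbb P_n^d$ of real polynomials, on any finite determining set of total mass one, can be compressed to $O(N\varepsilon^{-1}\log(2/\varepsilon))$ points, $N=\dim(\mathbb P_n^d)$, with an operator of norm at most $1+\varepsilon$ from the uniform norm to the original weighted 2-norm. The implied constant is absolute. The previous bounds were $\dim(\mathbb P_{2n}^d)$ and $O(N\varepsilon^{-2})$. For $d\ge1/\varepsilon$ the new bound is sharp in the worst case, up to the logarithm. For probability measures with a log-concave density, norm one is attained with $C(n)N$ points.

*2000 AMS subject classification:* 41A10, 41A63, 65D32.

*Keywords:* weighted least squares, multivariate polynomial inequalities, compressed sampling.

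## 1 Introduction

This note concerns the number of samples needed for a stable compression of polynomial least squares. Let $X\subset\mathbb R^d$ be finite and $\mathbb P_n^d$-determining, with positive weights $\boldsymbol\sigma$ of total mass $\mu(X)$, and put $N=\dim(\mathbb P_n^d)$. Given a determining subset $\mathcal A\subset X$ and positive weights $\boldsymbol w$, let $\mathcal L_nf\in\mathbb P_n^d$ minimize $\|f-p\|_{\ell^2_{\boldsymbol w}(\mathcal A)}$. We look for small sets $\mathcal A$ such that
$$\|\mathcal L_nf\|_{\ell^2_{\boldsymbol\sigma}(X)}\le(1+\varepsilon)\sqrt{\mu(X)}\,\|f\|_{\ell^\infty(\mathcal A)}\quad\text{for all real } f.\tag{1}$$
Constant functions show that $1+\varepsilon$ cannot be replaced by a number below one.

Vianello [17, Prop. 1] obtained (1) with $\varepsilon=0$ and $\dim(\mathbb P_{2n}^d)$ points, combining Tchakaloff's theorem with the stability argument of hyperinterpolation [14]. The oversampling ratio $\dim(\mathbb P_{2n}^d)/N$ tends to $2^d$ as $n\to\infty$, and grows like $d^n$ as $d\to\infty$. Frame subsampling gives ratios independent of $n$ and $d$; cf. [2, 8, 9, 15]. The best dependence on $\varepsilon$ that we know of is that of Chkifa and Dolbeault [8], whose factor with $m$ points is $(1-\sqrt{(N-1)/m})^{-1}$, so that $m$ is of order $N\varepsilon^{-2}$. These results rest on Marcinkiewicz–Zygmund inequalities. Bartel [1] showed that two-sided inequalities of this type, with distortion $\varepsilon$, can require order $\min\{N^2,N\varepsilon^{-2}\}$ points.

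We show that (1) is much cheaper. For $0<\varepsilon\le1$ it always holds with
$$\operatorname{card}(\mathcal A)\le C\,N\,\varepsilon^{-1}\log(2/\varepsilon),$$
where $C$ is absolute. The data may even be measured in a weighted $\ell^q$ norm, $q>2$, with $C$ depending on $q$ (Proposition 1). Conversely, for all $n,d,\varepsilon$ there are sets $X$ that require $N\min\{d,1/\varepsilon\}/256$ points (Proposition 2). Thus, for general $X$, some loss $\varepsilon>0$ is unavoidable if the ratio is to be independent of $d$. When $X$ is replaced by a measure with a log-concave density, the loss can be removed, with a ratio depending only on $n$ (Proposition 3). For fixed $d$ and very small $\varepsilon$, the bound of [17] remains the better one.

The starting point is that (1) follows from a lower bound for the sampled mean of $p^2-|p|$. For a probability measure and $\|p\|_{L^2}=1$, the exact mean is $\frac12\||p|-1\|_{L^2}^2$. This controls the variance of the bounded part of $p^2-|p|$, the mechanism behind fast rates in statistics [3]. The main work is to handle the large values of $p$ without losing a factor $\log N$.

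To this end we use the perceptron argument [13], level by level in the spirit of [12], and a hierarchical version of the signed hashing of [7]. Related multiscale integer approximations by frame vectors are used by Dai and Kosov [10] to discretize $L^p$ norms, $p\le2$.

We shall also need the following form of the theorem of Batson, Spielman and Srivastava [4, Thm. 3.1].

**Theorem 1** *Let $\mu$ be a positive measure on a finite set $X$, let $V$ be an $N$-dimensional subspace of the real space $L^2(\mu)$, and let $0<\varepsilon\le1$. There is a positive measure $\nu$, supported on at most $CN\varepsilon^{-2}$ points of $X$, with $C$ absolute, such that*
$$\int p^2\,d\mu\le\int p^2\,d\nu\le(1+\varepsilon)\int p^2\,d\mu\qquad\text{for all }p\in V.$$

## 2 Sampling of level sets

In this section $C,C_1,C_2$ are absolute constants, $[M]=\{1,\dots,M\}$, and the norms on $\mathbb R^M$ are unweighted. We fix an $N$-dimensional subspace $W\subset\mathbb R^M$ whose orthogonal projector $P$ satisfies
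$$P_{jj}\le1/R\quad(j\in[M]),\qquad R=M/(4N)\ge1.\tag{2}$$
With $\Gamma=RP$, we have $\|\Gamma e_j\|_2^2\le R$ and $\langle f,\Gamma e_j\rangle=Rf(j)$ for $f\in W$.

We associate with $f\in W$ approximations $f_s\in W$, $s\in\mathbb Z$. Put $f_s=0$ if $2^s\ge\|f\|_\infty$. To pass from $f_{s+1}$ to $f_s$, start with $r=f-f_{s+1}$. As long as $\|r\|_\infty>2^s$, take the first $j$ with $|r(j)|>2^s$ and subtract $2^s\operatorname{sgn}(r(j))\,\Gamma e_j$ from $r$. Each step lowers $\|r\|_2^2$ by at least $R4^s$, so the process stops, and we set $f_s=f-r$.

Writing $D_s=\|f-f_{s+1}\|_2^2-\|f-f_s\|_2^2$, we obtain
$$\|f-f_s\|_\infty\le2^s,\qquad f_s-f_{s+1}=2^s\Gamma\alpha_s,\qquad\alpha_s\in\mathbb Z^M,\qquad R4^s\|\alpha_s\|_1\le D_s.$$
Moreover,
$$\|f_s-f_{s+1}\|_2^2=D_s-2\langle f-f_s,\,2^s\Gamma\alpha_s\rangle\le3D_s.$$

Define the *cost* of $f$ by
$$\tau(f)=\frac1R\sum_{s\in\mathbb Z}2^{-|s|}B_s,\qquad B_s=D_s+4^s\operatorname{card}\{|f|>2^s\}.$$
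We have $\sum_sB_s\le3\|f\|_2^2$, and the construction commutes with multiplication by powers of two. Hence
$$\sum_{s\in\mathbb Z}4^s\,\tau(2^{-s}f)\le9\|f\|_2^2/R.\tag{3}$$
Since $B_s\le2^{|s|}R\tau(f)$, for $i\ge0$ and $s\in\mathbb Z$ we also have
$$\|\alpha_i\|_1\le2^{-i}\tau(f),\quad\|f_s-f_{s+1}\|_2^2\le3\cdot2^{|s|}R\tau(f),\quad\operatorname{card}\{|f|>2^{-i}\}\le8^iR\tau(f).\tag{4}$$
If $\|f\|_\infty>1$, then some $\alpha_i$ with $i\ge0$ is nonzero, and so $\tau(f)\ge1$.

The first lemma gives a short description of any union of level sets. Its length depends on the total cost, and not on the number of sets.

**Lemma 1** *For $\Lambda\ge1$ and every integer $T\ge1$ there is a family $\mathcal U_T$ of subsets of $[M]$, with*
$$\log\operatorname{card}(\mathcal U_T)\le CT\log(2R+M/T),$$
*having the following property. If $f^1,\dots,f^k\in W$ and $\sum_l\tau(f^l)\le T$, then some $U\in\mathcal U_T$ satisfies*
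$$\{\max_l|f^l|>\Lambda+4\}\subset U\subset\{\max_l|f^l|>\Lambda\}.\tag{5}$$

**Proof.** For $f\in W$ and $i\ge0$ put
$$\theta_i=2^{-2i-5},\qquad y_i=f_i\,\mathbf 1_{\{|f_i|>\theta_i\}},\qquad\zeta_i=(f_i-y_i)-(f_{i+1}-y_{i+1}).$$
Then
$$y_i=y_{i+1}+2^i\Gamma\alpha_i-\zeta_i,\qquad\|\zeta_i\|_\infty\le2\theta_i.\tag{6}$$

Let $h=2i+7$, so that $\theta_i=4\cdot2^{-h}$. If $y_i(j)\ne0$, then $|f(j)|>2^{-h}$ or $|f_i(j)-f_{-h}(j)|>2^{-h}$. By (4) and the triangle inequality, $\|f_i-f_{-h}\|_2^2\le C2^hR\tau(f)$. Using (4) again, we see that $y_i$ has at most $C8^hR\tau(f)$ nonzero entries. Outside the supports of $y_i$ and $y_{i+1}$ we have $\zeta_i=f_i-f_{i+1}$.

Apply this to each $f^l$, and set
$$\omega_i(j)=\sum_l\Big(\mathbf 1_{\{y^l_i(j)\ne0\}}+\mathbf 1_{\{y^l_{i+1}(j)\ne0\}}+\frac{\zeta^l_i(j)^2}{4\theta_i^2}\Big).$$
The preceding estimates give
$$\sum_j\omega_i(j)\le C_1\,64^iRT.\tag{7}$$

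*Hashing.* Let $I$ be the least integer with $2^I>T$. By (4), $f^l_I=y^l_I=0$ for all $l$. Consider a forest of depth $I$ with $Q_0=\lceil8C_1^2R^2\rceil$ roots, in which every internal node has $128^2$ children. It has $Q_i=128^{2i}Q_0$ nodes at depth $i$. Independently assign to each $l$ a uniformly random leaf and a random sign $\xi_l$. Write $l\in G$ if the leaf of $l$ is $G$ or a descendant of $G$.

Call $j\in[M]$ *good* if, for all $i<I$ and all nodes $G$ at depth $i$,

(i) at most one $l\in G$ has $y_i^l(j)\ne0$, and at most one has $y_{i+1}^l(j)\ne0$;

(ii) $\big|\sum_{l\in G}\xi_l\zeta_i^l(j)\big|\le6\theta_i$.

Counting pairs, (i) fails at depth $i$ with probability at most $\omega_i(j)^2/Q_i$.

For (ii) we use Hoffmann-Jørgensen's observation: if independent centered variables are bounded by $a$ and have total variance $va^2$, their sum exceeds $3a$ in modulus with probability at most $v^2$. Indeed, by Kolmogorov's inequality some partial sum exceeds $a$ in modulus with probability at most $v$. The first such sum has modulus at most $2a$, and the remaining terms must then contribute more than $a$, which has conditional probability at most $v$.

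Here $a=2\theta_i$ and $v\le\omega_i(j)/Q_i$ for each node. Thus (ii) also fails at depth $i$ with probability at most $\omega_i(j)^2/Q_i$. Since $\min\{1,x^2\}\le x$ for $x\ge0$, (7) bounds the expected number of indices that are not good by
$$\sum_{i<I}\sum_j\omega_i(j)\sqrt{2/Q_i}\le2\sqrt2\,C_1RT/\sqrt{Q_0}\le T.$$
Fix an assignment for which at most $T$ indices are not good.

*Decoding.* For a node $G$ at depth $i$, let
$$\alpha_G=\sum_{l\in G}\xi_l\alpha_i^l,\qquad Y_G=\sum_{l\in G}\xi_ly_i^l.$$
From the integer vectors $\alpha_G$ alone we compute vectors $z_G$ as follows. Put $z_G=0$ at the leaves, and at depth $i<I$ put
$$z_G=\mathcal S_{12\theta_i}\Big(2^i\Gamma\alpha_G+\sum_{G'\text{ child of }G}z_{G'}\Big),$$
where $\mathcal S_c(x)=\operatorname{sgn}(x)(|x|-c)_+$ acts coordinatewise.

We claim that, for good $j$,
$$|z_G(j)-Y_G(j)|\le24\theta_i,\qquad\text{and } z_G(j)=0\text{ whenever }Y_G(j)=0.$$
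This holds at the leaves. Suppose that it holds for the children of $G$. By (i), at most one child has $Y_{G'}(j)\ne0$. Hence, by (6) and (ii), the $j$th coordinate of the argument of $\mathcal S_{12\theta_i}$ differs from $Y_G(j)$ by at most $24\theta_{i+1}+6\theta_i=12\theta_i$. Both assertions follow.

Taking maxima over the roots, (i) gives $\max_G|Y_G(j)|=\max_l|y_0^l(j)|$. Therefore, for good $j$,
$$\big|\max_G|z_G(j)|-\max_l|f^l(j)|\big|\le24\theta_0+\theta_0+1<2.$$
So the set $\{\max_G|z_G|>\Lambda+2\}$ satisfies (5) after a modification in at most $T$ indices.

*Counting.* By (4), the vectors $\alpha_G$ at depth $i$ have total $\ell^1$ norm at most $2^{-i}T$. Let $\mathcal U_T$ consist of all sets obtained from integer vectors obeying these bounds, by the above decoding followed by a modification in at most $T$ indices.

For $t\ge1$, at most $(e+2eL/t)^t$ points of $\mathbb Z^L$ have $\ell^1$ norm at most $t$. Consequently
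$$\log\operatorname{card}(\mathcal U_T)\le\sum_{i<I}2^{-i}T\log\Big(e+\frac{2e\,2^iQ_iM}{T}\Big)+T\log\Big(e+\frac{2eM}T\Big),$$
which is at most $CT\log(2R+M/T)$. $\square$

Let now $\lambda$ be the uniform probability measure on $[M]$, and let $1\le m\le M$. Select each $j\in[M]$ independently with probability $m/M$, and let $\hat\lambda$ give mass $1/m$ to each selected index.

If $\varphi\in\mathbb R^M$, $\kappa>0$ and $\kappa\|\varphi\|_\infty\le1$, the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ yields
$$\mathbb E\exp\Big(-\kappa m\int\varphi\,d\hat\lambda\Big)\le\exp\Big(m\int(-\kappa\varphi+\kappa^2\varphi^2)\,d\lambda\Big).$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$\int\varphi\,d\hat\lambda\ge\int\varphi\,d\lambda-\kappa\int\varphi^2\,d\lambda-\frac x{\kappa m}.\tag{8}$$

A random sample may miss the large values of some elements of $W$. The next lemma repairs this with at most $N$ extra points.

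**Lemma 2** *Let $0<\eta\le1/2$. With probability at least $5/6$ there is $F\subset[M]$, $\operatorname{card}(F)\le N$, such that $\lambda'=\hat\lambda+\lambda|_F$ satisfies*
$$\int(g^2-H^2)_+\,d\lambda'\ge(1-\eta)\int\Big(\frac{g^2}{(1+\eta)^2}-H^2\Big)_+d\lambda-\frac{CN\log(2R)}{\eta^3m}\int g^2\,d\lambda\tag{9}$$
*for all $g\in W$ and $H\ge0$.*

**Proof.** Take $\Lambda=4/\eta$ in Lemma 1. For every integer $T\ge N/R$ and every $U\in\mathcal U_T$, apply (8) with $\varphi=\mathbf 1_U$, $\kappa=\eta$ and $x=\log\operatorname{card}(\mathcal U_T)+2T$. We have $M/T\le4R^2$ and $\sum_{T\ge1}e^{-2T}<1/6$. Thus, with probability at least $5/6$, for all such $T$ and $U$,
$$\hat\lambda(U)\ge(1-\eta)\lambda(U)-\beta T,\qquad\beta=\frac{C_2\log(2R)}{\eta m}.\tag{10}$$
Assume that this event occurs.

Write $S(f)=\{|f|>\Lambda+4\}$ and $S'(f)=\{|f|>\Lambda\}$. Start with $F=\emptyset$. As long as some $f\in W$ satisfies
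$$\hat\lambda(S'(f)\setminus F)<(1-\eta)\lambda(S(f)\setminus F)-2\beta\tau(f),\tag{11}$$
add $S'(f)$ to $F$. For such an $f$ the set $S(f)\setminus F$ is nonempty. Hence $\tau(f)\ge1$, and the process ends.

Let $f^1,\dots,f^k$ be the vectors used, and $t=\sum_l\tau(f^l)$. Suppose that $t\ge N/R$. Then $k\ge1$, so $T=\lceil t\rceil\le2t$. Lemma 1 gives $U\in\mathcal U_T$ with $\bigcup_lS(f^l)\subset U\subset F$. The sets on the left of the inequalities (11) partition $F$, and those on the right are disjoint subsets of $U$. Summing, we get
$$\hat\lambda(U)\le\hat\lambda(F)<(1-\eta)\lambda(U)-\beta T,$$
contrary to (10). So $t<N/R$, and (4) gives $\operatorname{card}(F)\le Rt<N$.

For the final $F$, (11) fails for every $f\in W$, whence
$$\lambda'(S'(f))\ge(1-\eta)\lambda(S(f))-2\beta\tau(f).$$
Choosing $f=\Lambda g/u$, $u>0$, we obtain
$$\Delta(u):=\Big[(1-\eta)\lambda\{|g|>(1+\eta)u\}-\lambda'\{|g|>u\}\Big]_+\le2\beta\,\tau(\Lambda g/u).$$
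By (3),
$$\int_0^\infty2u\,\Delta(u)\,du=\int_1^22u\sum_{s\in\mathbb Z}4^s\Delta(2^su)\,du\le\frac{36\beta\Lambda^2\|g\|_2^2}R=144\,\beta\Lambda^2N\int g^2\,d\lambda.$$
Now (9) follows from $(g^2-H^2)_+=\int_H^\infty2u\,\mathbf 1_{\{|g|>u\}}\,du$. $\square$

## 3 Compressed sampling

We can now prove the main result. We write $\|f\|_{\ell^q_{\boldsymbol w}(\mathcal A)}=(\sum_jw_j|f(a_j)|^q)^{1/q}$, which is read as the maximum norm when $q=\infty$.

**Proposition 1** *For $2<q\le\infty$ there is a constant $C_q$, depending only on $q$, with the following property. Let $X\subset\mathbb R^d$ be finite and $\mathbb P_n^d$-determining, with positive weights $\boldsymbol\sigma$ of total mass $\mu(X)$, and let $0<\varepsilon\le1$. Then there are a $\mathbb P_n^d$-determining set $\mathcal A\subset X$, with*
$$\operatorname{card}(\mathcal A)\le C_q\,N\,\varepsilon^{-1}\log(2/\varepsilon),\qquad N=\dim(\mathbb P_n^d),$$
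*and positive weights $\boldsymbol w$ of total mass $\mu(X)$, such that for every real function $f$ on $X$*
$$\|\mathcal L_nf\|_{\ell^2_{\boldsymbol\sigma}(X)}\le(1+\varepsilon)\,\mu(X)^{\frac12-\frac1q}\,\|f\|_{\ell^q_{\boldsymbol w}(\mathcal A)}.\tag{12}$$
*For $q=\infty$ this is (1).*

**Proof.** We may assume that $\mu(X)=1$. Here $C$ may depend on $q$. It suffices to obtain the factor $1+C\varepsilon$ for all $\varepsilon$ below a threshold depending on $q$. Put
$$\gamma=\frac{q-1}{q-2}\quad(\gamma=1\text{ if }q=\infty),\qquad\eta=\frac1{34\gamma},\qquad H=\frac1\eta.$$

*Reduction to the setting of Section 2.* Apply Theorem 1 to $\mathbb P_n^d$ and normalize the resulting measure. Since $1\in\mathbb P_n^d$, we get a probability measure $\nu$ on $X$ with
$$\|p\|^2_{\ell^2_{\boldsymbol\sigma}(X)}\le(1+\varepsilon)\|p\|_{L^2(\nu)}^2,\qquad p\in\mathbb P_n^d.\tag{13}$$
It has at most $M_0$ atoms, for an integer $M_0$ with $4N\varepsilon^{-2}\le M_0\le CN\varepsilon^{-2}$.

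We make the usual change of density. Let $\phi_1,\dots,\phi_N$ be a $\nu$-orthonormal basis of $\mathbb P_n^d$, and let $\rho=\frac12(1+N^{-1}\sum_i\phi_i^2)$, so that $\int\rho\,d\nu=1$. List each atom $x$ exactly $k_x=\lceil M_0\rho(x)\nu(\{x\})\rceil$ times. This gives points $x_1,\dots,x_M$ with $M_0\le M\le2M_0$. Define $b(j)>0$ by
$$b(j)^2=M\nu(\{x_j\})/k_{x_j}.$$
Then $b(j)^2\le2/\rho(x_j)\le4$, and $\nu$ is the image of $b^2\lambda$ under $j\mapsto x_j$.

The map $p\mapsto g$, $g(j)=b(j)p(x_j)$, is an isometry from $\mathbb P_n^d\subset L^2(\nu)$ onto a subspace $W\subset L^2(\lambda)$ containing $b$. Its projector satisfies
$$P_{jj}=M^{-1}b(j)^2\sum_i\phi_i(x_j)^2\le4N/M.$$
Thus (2) holds, with $R\le C\varepsilon^{-2}$. Draw $\hat\lambda$ with $m=\lceil N\varepsilon^{-1}\log(2/\varepsilon)\rceil\le M$. The last term in (9) is then at most $C\varepsilon\int g^2d\lambda$.

*The basic inequality.* Let $\Sigma$ be the unit sphere of $W$ in $L^2(\lambda)$. With the dependence on $j$ understood, define
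$$\psi(t)=\gamma t^2-bt-(\gamma-1)b^2=(t-b)\big(\gamma t+(\gamma-1)b\big).$$
For $g\in\Sigma$ put $r(g)=\int(|g|-b)^2d\lambda=2-2\int b|g|\,d\lambda$. Then
$$\int\psi(|g|)\,d\lambda=\tfrac12r(g).\tag{14}$$
Split $\psi(|g|)=\varphi_g+\chi_g$, where $\varphi_g=\psi(\min\{|g|,H\})$. Since $0<b\le2$, we have pointwise
$$|\varphi_g|\le2\gamma H\min\{H,\big||g|-b\big|\},\qquad|\varphi_g-\varphi_{g'}|\le2\gamma H|g-g'|,$$
$$(1-\eta)\gamma(g^2-H^2)_+\le\chi_g\le\gamma(g^2-H^2)_+.$$

Choose an $\varepsilon^2$-net of $\Sigma$ with at most $(3\varepsilon^{-2})^N$ elements. For $g$ in the net, apply (8) to $\varphi_g$, with $\kappa=\eta/(2\gamma H)^2$ and $x=N\log(3\varepsilon^{-2})+2$. With probability at least $5/6$, throughout the net,
$$\int\varphi_g\,d\hat\lambda\ge\int\varphi_g\,d\lambda-\eta\,r(g)-C\varepsilon.\tag{15}$$
This extends to all of $\Sigma$ with a larger $C$. Indeed, $\hat\lambda\le(M/m)\lambda\le C\varepsilon^{-1}\lambda$, and $r$ is 2-Lipschitz on $\Sigma$, so passing to the nearest point of the net changes each term by at most $C\varepsilon$.

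By Markov's inequality, at most $6m$ indices are selected with probability at least $5/6$. Fix an outcome for which this, (15) and the conclusion of Lemma 2 all hold. Since $\lambda(F)\le N/M\le\varepsilon$ and $|\varphi_g|\le C$, inequality (15) also holds with $\lambda'$ in place of $\hat\lambda$.

For the unbounded part, let $\Theta=\int_{\{|g|>H\}}g^2d\lambda$. Since $|g|-b\ge|g|/2$ on $\{|g|>H\}$, we have $\Theta\le4r(g)$. By (9) and $(1+\eta)^{-2}\ge1-2\eta$,
$$\int\chi_g\,d\lambda'\ge(1-\eta)^2\gamma\Big(\int(g^2-H^2)_+d\lambda-2\eta\Theta\Big)-C\varepsilon\ge\int\chi_g\,d\lambda-4\gamma\eta\Theta-C\varepsilon.$$
Adding the two estimates and using (14), we conclude that
$$\int\psi(|g|)\,d\lambda'\ge\Big(\frac12-17\gamma\eta\Big)r(g)-C\varepsilon=-C\varepsilon,\qquad g\in\Sigma.\tag{16}$$
Also, for small $\varepsilon$, (9) with truncation level zero gives $\int g^2d\lambda'\ge1/2$ on $\Sigma$.

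*The least-squares estimate.* Put $Z=\int b^2d\lambda'$. Since $b\in\Sigma$ and $\lambda'$ has mass at most $7$, we have $1/2\le Z\le28$. Let $\boldsymbol w$ be the image of $Z^{-1}b^2\lambda'$ under $j\mapsto x_j$, and let $\mathcal A$ be its support. Then $\boldsymbol w$ has mass one and $\operatorname{card}(\mathcal A)\le6m+N$.

Let $\|p\|_{L^2(\nu)}=1$ and $v=\|p\|^2_{\ell^2_{\boldsymbol w}(\mathcal A)}$. Then $v\ge1/56$, so $\mathcal A$ is determining. By (16) and Bernoulli's inequality,
$$\|p\|_{\ell^1_{\boldsymbol w}(\mathcal A)}\le1+\gamma(v-1)+C\varepsilon\le v^\gamma+C\varepsilon\le(1+C\varepsilon)v^\gamma.$$

Finally, suppose that $p=\mathcal L_nf\ne0$, and scale $f$ so that $\|p\|_{L^2(\nu)}=1$. Orthogonality and Hölder's inequality give
$$v=\sum_jw_jf(a_j)p(a_j)\le\|f\|_{\ell^q_{\boldsymbol w}(\mathcal A)}\,\|p\|_{\ell^1_{\boldsymbol w}(\mathcal A)}^{1-2/q}\,v^{1/q}\le(1+C\varepsilon)\|f\|_{\ell^q_{\boldsymbol w}(\mathcal A)}\,v,$$
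because $\gamma(1-2/q)+1/q=1$. Hence $\|\mathcal L_nf\|_{L^2(\nu)}\le(1+C\varepsilon)\|f\|_{\ell^q_{\boldsymbol w}(\mathcal A)}$, and (13) completes the proof. $\square$

The proof applies unchanged to any $N$-dimensional space of real functions on $X$ that contains the constants.

Nor is the finiteness of $X$ essential. Tchakaloff's theorem in degree $2n$ (see [17, Thm. 1]) replaces a finite, compactly supported measure by a discrete one on its support, with the same mass and the same $L^2$ norm on $\mathbb P_n^d$. Let $p_n^*$ be a best uniform approximation to $f$ on a compact set $K$, with error $E_n(f;K)$. Writing $f-\mathcal L_nf=(f-p_n^*)-\mathcal L_n(f-p_n^*)$, we get the following.

**Corollary 1** *Let $\mu$ be a finite positive measure on a compact set $K\subset\mathbb R^d$, with $\mathbb P_n^d$-determining support, and let $0<\varepsilon\le1$. There is a weighted least-squares operator, using at most $C_\infty N\varepsilon^{-1}\log(2/\varepsilon)$ points of $K$, such that*
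$$\|f-\mathcal L_nf\|_{L^2(\mu)}\le(2+\varepsilon)\sqrt{\mu(K)}\,E_n(f;K)\qquad\text{for all real }f\in C(K).$$

For the same constant, [8, Thm. 1.1] uses order $N\varepsilon^{-2}$ points.

We turn to sharpness. The following bound concerns only polynomial data, so it applies to every method, linear or not, that reproduces $\mathbb P_n^d$ and satisfies (1).

**Proposition 2** *Let $n,d\ge1$ and $\varepsilon\ge0$. There are a finite $\mathbb P_n^d$-determining set $X\subset\mathbb R^d$ and positive weights $\boldsymbol\sigma$ of mass one such that, if $\mathcal A\subset X$ and*
$$\|p\|_{\ell^2_{\boldsymbol\sigma}(X)}\le(1+\varepsilon)\|p\|_{\ell^\infty(\mathcal A)}\qquad\text{for all }p\in\mathbb P_n^d,\tag{17}$$
*then $\operatorname{card}(\mathcal A)\ge N\min\{d,1/\varepsilon\}/256$, where $1/0=\infty$.*

**Proof.** Since (17) forces $\operatorname{card}(\mathcal A)\ge N$, we may assume that $\min\{d,1/\varepsilon\}>16$. Let $h\ge4$ be the largest power of $4$ not exceeding $\min\{d/4,1/(3\varepsilon)\}$, and put $r=3h/2$. Then
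$$h\ge\tfrac1{16}\min\{d,1/\varepsilon\},\qquad(1+\varepsilon)^2<1+1/h,\qquad r\le(d-1)/2.$$

The space $\mathbb R^h$ has orthonormal bases $\mathcal B_1,\dots,\mathcal B_{h/2}$ such that $|\langle x,x'\rangle|=h^{-1/2}$ for vectors in different bases [5]. As in the construction of equiangular lines from such bases (cf. [11]), consider the $h^2/2$ points
$$Y=\{(x,e_a):x\in\mathcal B_a,\ 1\le a\le h/2\}\subset\mathbb R^h\times\mathbb R^{h/2}=\mathbb R^r.$$
For $y=(x,e_a)\in Y$, the linear form $\ell_y(x',u)=\sqrt h\,\langle x,x'\rangle+u_a$ equals $\sqrt h+1$ at $y$, and has modulus one on the rest of $Y$. Its mean square on $Y$ is at least $1+2/h$. The form $\ell_*(x',u)=\sum_au_a$ equals one on $Y$.

We next find distinct points $z_1,\dots,z_k\in\mathbb R^d$ and injective linear maps $J_i:\mathbb R^r\to\mathbb R^d$ such that $k(r+1)\ge N/2$, and such that the values and differentials at $0$ of the functions $p(z_i+J_i\,\cdot)$ can be prescribed arbitrarily with $p\in\mathbb P_n^d$.

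Suppose that $k\ge0$ points have been chosen and $k(r+1)<N/2$. The space $V_0$ of polynomials with zero data has dimension greater than $N/2$. Take a basis $p_0,\dots,p_s$ of $V_0$ and consider $\Phi=(p_1/p_0,\dots,p_s/p_0)$ on $\{p_0\ne0\}$. Let $z$ be a point where the rank $\varrho$ of $D\Phi$ is maximal. Let $L$ be a $\varrho$-dimensional affine subspace through $z$, complementary to $\ker D\Phi(z)$.

By the constant rank theorem, every fibre of $\Phi$ passing near $z$ meets $L$. For $p\in V_0$, the quotient $p/p_0$ is an affine function of $\Phi$. So if $p$ vanishes on $L$, it vanishes near $z$, and hence identically. It follows that
$$\frac N2<\dim(V_0)\le\binom{n+\varrho}n\le N\,\frac{\varrho+1}{d+1},$$
and therefore $\varrho\ge r$. Since $\Phi|_L$ is an immersion at $z$, elements of $V_0$ realize any value and any differential along $L$ at $z$. We can thus add $z$, with any injective map into the direction space of $L$. This proves the claim.

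For each choice of forms $\ell_1,\dots,\ell_k$ among $\ell_*$ and the $\ell_y$, fix $p\in\mathbb P_n^d$ with zero values and with differentials $\ell_i$. As $\delta\to0$,
$$\delta^{-1}p(z_i+\delta J_iy)\to\ell_i(y),\qquad y\in Y,$$
uniformly over these finitely many choices.

Let $X$ consist of the $k$ clusters $z_i+\delta J_iY$, with mass $1-\delta$ evenly distributed, together with a finite determining set of mass $\delta$. Place the latter so close to $z_1$ that all the polynomials $p/\delta$ have modulus at most one there.

If $\operatorname{card}(\mathcal A)\le kh^2/4$, at least half of the clusters contain a point $z_i+\delta J_iy\notin\mathcal A$. Choose $\ell_i=\ell_y$ for those clusters, and $\ell_i=\ell_*$ for the others. Uniformly in $\mathcal A$, we have
$$\|p/\delta\|_{\ell^\infty(\mathcal A)}\le1+o(1),\qquad\|p/\delta\|^2_{\ell^2_{\boldsymbol\sigma}(X)}\ge1+1/h-o(1).$$
For small $\delta$ this contradicts (17). Hence $\operatorname{card}(\mathcal A)>kh^2/4\ge Nh/16$, since $r+1\le2h$. $\square$

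Propositions 1 and 2 determine the worst-case cardinality in (1), up to the factor $\log(2/\varepsilon)$, in every degree $n\ge1$ when $0<\varepsilon\le1$ and $d\ge1/\varepsilon$. For $n=1$ and $\varepsilon=0$, they are complemented by [17], whose quadratic count is of the right order by Proposition 2.

The obstruction above comes from nonconstant polynomials whose modulus is close to one. For log-concave measures such polynomials must be close to $\pm1$, and this lets us keep the exact constant of [17].

**Proposition 3** *For every $n\ge1$ there is $C(n)$, independent of $d$, with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density, for example the uniform measure on a convex body. Then there are a $\mathbb P_n^d$-determining set $\mathcal A\subset\operatorname{supp}\mu$, $\operatorname{card}(\mathcal A)\le C(n)N$, and positive weights such that*
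$$\|\mathcal L_nf\|_{L^2(\mu)}\le\|f\|_{\ell^\infty(\mathcal A)}\qquad\text{for all real }f.$$

**Proof.** Write $\|\cdot\|$ for the norm of $L^2(\mu)$. By the inequalities of Carbery and Wright [6], there is $c=c(n)\in(0,1)$ such that
$$c\|g\|_{L^4(\mu)}\le\|g\|,\qquad\mu\{|g|\ge c\|g\|\}\ge3/4\qquad(g\in\mathbb P_n^d).\tag{18}$$

Let $p\in\mathbb P_n^d$ with $\|p\|=1$ and $\int p\,d\mu\ge0$, and put $g=p-1$. Then $\int g\,d\mu=-\frac12\|g\|^2$ and $\|p+1\|\ge\|g\|$. Moreover,
$$p^2-|p|=\Psi(g)+g,\qquad\Psi(t)=\tfrac12t^2+\tfrac12(|1+t|-1)^2.$$
The function $\Psi$ is monotone on each half-line, and $0\le\Psi(t)\le t^2$. By (18), the quantity $\big||p|-1\big|=\min\{|p-1|,|p+1|\}$ is at least $c\|g\|$ on a set of measure at least $1/2$. Hence
$$\int\Psi(g)\,d\mu\ge\Big(\frac12+\frac{c^2}4\Big)\|g\|^2.$$

Let $\hat\mu$ be the empirical measure of $k\ge N$ independent points with law $\mu$. Almost surely they form a determining set. Let $\Phi$ be the vector of an orthonormal basis of the polynomials with mean zero. The sets $\{u>0\}$, $u\in\mathbb P_n^d$, have VC dimension at most $N$. By the VC bound [16, Thm. 8.3.23], a variance computation and Markov's inequality, we can choose the points so that
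$$\sup_{u\in\mathbb P_n^d}|(\hat\mu-\mu)\{u>0\}|\le C\sqrt{N/k},\qquad\Big|\int\Phi\,d\hat\mu\Big|\le C\sqrt{N/k},$$
with $C$ absolute.

Each set $\{\Psi(g)>t\}$ is a disjoint union of two sets of the form $\{u>0\}$. Integrate over $0<t<H\|g\|^2$, where $H=16c^{-6}$, and bound the remaining tail by the fourth moment in (18). For $k$ a sufficiently large multiple of $N$, depending only on $n$, this gives
$$\int\Psi(g)\,d\hat\mu\ge\int\Psi(g)\,d\mu-\Big(\frac1{c^4H}+2CH\sqrt{N/k}\Big)\|g\|^2\ge\Big(\frac12+\frac{c^2}8\Big)\|g\|^2.$$

If $u\in\mathbb P_n^d$ has mean zero and $\|u\|=1$, then $\sup_{\operatorname{supp}\mu}u\ge\frac12\int|u|\,d\mu\ge3c/8$. So the convex hull of $\Phi(\operatorname{supp}\mu)$ contains the open ball of radius $3c/8$ about the origin.

Put $\theta=c^2/8$, and enlarge $k/N$ if necessary, again depending only on $n$. By Carathéodory's theorem there is a probability measure $\nu$, on at most $N$ points of $\operatorname{supp}\mu$, such that $\boldsymbol w=(1-\theta)\hat\mu+\theta\nu$ annihilates $\Phi$. Thus $\boldsymbol w$ and $\mu$ have the same integrals on $\mathbb P_n^d$, and
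$$\int(p^2-|p|)\,d\boldsymbol w\ge\Big[(1-\theta)\Big(\frac12+\frac{c^2}8\Big)-\frac12\Big]\|g\|^2\ge0.$$
By symmetry, the left side is nonnegative for every $p$ with $\|p\|=1$.

Let $\mathcal A$ be the support of $\boldsymbol w$. If $p=\mathcal L_nf$ has norm one, then
$$0<\int|p|\,d\boldsymbol w\le\int p^2\,d\boldsymbol w=\int fp\,d\boldsymbol w\le\|f\|_{\ell^\infty(\mathcal A)}\int|p|\,d\boldsymbol w.$$
The result follows by homogeneity. $\square$

For fixed $n$, Proposition 3 uses $O(d^n)$ points, against order $d^{2n}$ in the Tchakaloff bound.

The results above are existence statements, and the constants have not been optimized. In particular, we do not know an efficient way to find the vectors in (11), whereas the method of [8] is algorithmic. We also leave open whether the factor $\log(2/\varepsilon)$ in Proposition 1 is necessary.
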